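# Strong and Finite Convergence of an Inertial Proximal Method with Dry Friction for Non-Potential Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space $H$ of dimension at least two, we study the algorithm

$$(\mathcal A)\qquad (x_{n+2}-2x_{n+1}+x_n)/\lambda_n^2+A\big((x_{n+2}-x_{n+1})/\lambda_n\big)+B(x_{n+2})\ni0,$$

where $A$ is a dry friction law and the steps are nondecreasing. The maximal monotone operator $B$ need not be a subdifferential, so that no energy is available. When $A$ is the sum of a Coulomb friction and a linear viscous friction, we prove that the iterates converge for every $B$ having a zero and all initial data if and only if $\sum 1/(n\lambda_n)<+\infty$. They then have finite length. When $A=\partial[\theta(|\cdot|)]$ with $\theta'(0)>0$ and $\theta'(s)-\theta'(0)=O(s^2)$ near $0$, and the step $\lambda$ is constant, they stop after finitely many iterations for every such $B$ and all initial data if and only if $\lambda\theta'(s)\ge2s$ for all $s>0$. The first criterion extends to friction sets in which a ball rolls freely, for operators whose inverse is bounded on bounded sets. If the friction set is a square, no choice of steps ensures convergence.

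*Mathematics Subject Classification.* 47H05, 47J25, 65K10, 70F40.

*Key words and phrases.* Inertial proximal algorithm, maximal monotone operator, dry friction, finite length, finite convergence.

## 1. Introduction

Adly, Attouch and Cabot [4] studied the oscillator

$$\ddot x(t)+\partial\Phi(\dot x(t))+\nabla f(x(t))\ni0 \tag{1}$$

under the dry friction condition $0\in\operatorname{int}\partial\Phi(0)$. In the report [9] (see also Baji and Cabot [6]), Cabot discretized (1) implicitly and replaced $\partial\Phi$ and $\nabla f$ by maximal monotone operators $A$ and $B$. This gives algorithm $(\mathcal A)$. For a linear damping $A=\gamma I$, it is the inertial proximal method of Alvarez and Attouch [5], which converges weakly to a zero of $B$ under suitable conditions. Already for the classical proximal method, strong convergence can fail (Güler [12]).

The aim of [9] is to show that dry friction forces strong convergence, and often finite convergence, toward a point satisfying $0\in A(0)+B(x_\infty)$. The abstract of [9] announces this for general $B$. The proof is given for $B=\partial g$ and rests on the decay of the mechanical energy, which bounds $\sum|x_{n+1}-x_n|$. The later developments [1, 2, 3, 13] also concern forces deriving from a potential. To our knowledge, the general case has remained open. It is the case needed for saddle points, variational inequalities and fixed points of nonexpansive maps.

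In this paper we determine when dry friction has the announced effect on a general maximal monotone operator. The steps are nondecreasing, as in [9], and $\dim H\ge2$. The answer depends on the friction at small velocities.

- **With linear viscosity.** Let $A=r\,\partial|\cdot|+\gamma I$ with $r,\gamma>0$. The iterates converge for every $B$ having a zero and all initial data if and only if
$$\sum_{n\ge1}\frac1{n\lambda_n}<+\infty,$$
and they then have finite length (Theorem 4.2). Thus steps of order $(\log n)^2$ suffice and steps of order $\log n$ do not.

- **Without linear viscosity.** Let $A=\partial[\theta(|\cdot|)]$ with $\theta'(s)=r+O(s^2)$ near $0$, $r>0$, and let $\lambda_n\equiv\lambda$. The iterates stop after finitely many steps for every $B$ having a zero and all initial data if and only if $\lambda\theta'(s)\ge2s$ for all $s>0$ (Theorem 5.1). No interior condition is imposed at the limit, in contrast with [9] and with the finite convergence theorem of Rockafellar [14].

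For bounded sequences, the sufficiency part of the first result extends to a class of anisotropic and non-potential friction laws (Theorem 4.1). Some smoothness of the set $A(0)$ is needed: for a square, convergence fails whatever the steps (Example 4.1).

The energy is replaced by a geometric argument. Monotonicity of $B$ between consecutive iterates shows that a turn through a small angle $\vartheta$ reduces the excess of the force over the friction threshold by an amount of order $r\vartheta^2$. On the other hand, a bounded path of infinite length has infinite total curvature. The criteria come from comparing these two facts. Using monotonicity between consecutive iterates is classical for the proximal method [8], and the comparison of length with total curvature goes back to Fáry [11] and Chakerian [10].

Section 2 fixes the setting and gives conditions for boundedness. Section 3 contains the estimates on the direction of motion. Section 4 treats increasing steps. Section 5 treats constant steps and finite convergence, and ends with a bound on the number of iterations.

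## 2. Algorithm $(\mathcal A)$. Preliminary results

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, the operator $B:H\rightrightarrows H$ is maximal monotone, and $(\lambda_n)$ is a nondecreasing sequence of positive numbers. The friction has the form

$$A=\partial\sigma_C+M. \tag{2}$$

Here $C$ is closed, bounded and convex, with $0\in\operatorname{int}C$ and support function $\sigma_C$. The map $M:H\to H$ is continuous and monotone, with $M(0)=0$. Thus $A$ is maximal monotone, $\operatorname{dom}A=H$ and $A(0)=C$. Recall that $\partial\sigma_C(v)$ is the set of maximizers of $\langle\cdot,v\rangle$ on $C$.

**Definition 2.1.** The set $C$ is *$r$-rounded* if $C=D+r\mathbb B$, where $r>0$ and $D$ is a closed convex set containing $0$. The law $A$ is *radial* if $A=\partial[\theta(|\cdot|)]$, where $\theta:\mathbb R_+\to\mathbb R$ is convex, of class $\mathcal C^1$, and $r:=\theta'(0)>0$.

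If $C$ is $r$-rounded, then $\sigma_C=\sigma_D+r|\cdot|$ and

$$\partial\sigma_C(v)=\partial\sigma_D(v)+r\,v/|v|\qquad(v\ne0). \tag{3}$$

A radial law is of the form (2), with $C=r\mathbb B$ and $M(w)=\psi(|w|)\,w/|w|$, where $\psi:=\theta'-r$.

### 2.1. Notation and localization of the limit

Since $\operatorname{dom}A=H$, the operator $w\mapsto A(w)+B(x_{n+1}+\lambda_nw)$ is maximal monotone [7]. As in [9, Proposition 2.1], its resolvent determines $x_{n+2}$ uniquely from $x_n$ and $x_{n+1}$. We set

$$v_n=x_{n+2}-x_{n+1},\quad s_n=|v_n|\quad(n\ge-1),\qquad w_n=v_n/\lambda_n,\quad\mu_n=\lambda_n^{-2}\quad(n\ge0).$$

The algorithm provides $\xi_n\in\partial\sigma_C(v_n)$ such that

$$p_n:=\xi_n+q_n\in-B(x_{n+2}),\qquad q_n:=M(w_n)+\mu_n(v_n-v_{n-1}). \tag{4}$$

The monotonicity of $B$ gives

$$\langle p_{n+1}-p_n,v_{n+1}\rangle\le0. \tag{5}$$

We say that $(x_n)$ has *finite length* if $\sum s_n<+\infty$, and that it *finitely converges* if $v_n=0$ for all large $n$. The next statement is a case of [9, Proposition 3.1].

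**Proposition 2.1.** *If $x_n\to x_\infty$ strongly, then $0\in C+B(x_\infty)$.*

*Proof.* We have $q_n\to0$, and $(\xi_n)$ has a weak cluster point $\xi\in C$. The graph of $B$ is sequentially closed in the strong-weak topology, so $-\xi\in B(x_\infty)$. $\square$

### 2.2. Boundedness of the iterates

The computation below starts as in [5]. Taking a positive part allows inertial coefficients that are not monotone.

**Lemma 2.1.** *Let $(y_n)\subset H$ and $d_n=y_{n+1}-y_n$. Assume that for large $n$*

$$\langle d_n-\alpha_nd_{n-1},y_{n+1}\rangle\le\varepsilon_n|y_n|\,|y_{n+1}|, \tag{6}$$

*where $0\le\alpha_n\le1/3$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<+\infty$. Then $(y_n)$ is bounded. If $\varepsilon_n\equiv0$, then also $d_n\to0$.*

*Proof.* Put
$$\delta_n=|y_{n+1}|^2-|y_n|^2,\qquad Q_n=(\delta_n+2|d_n|^2)_+,\qquad V_n=|y_n|^2+Q_{n-1}/2.$$
We have $2\langle d_n,y_{n+1}\rangle=\delta_n+|d_n|^2$ and
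$$2\langle d_{n-1},y_{n+1}\rangle=\delta_{n-1}+2|d_{n-1}|^2+|d_n|^2-|d_n-d_{n-1}|^2.$$
Hence (6) yields
$$\delta_n\le\alpha_nQ_{n-1}-(1-\alpha_n)|d_n|^2-\alpha_n|d_n-d_{n-1}|^2+2\varepsilon_n|y_n||y_{n+1}|.$$
If $Q_n>0$, then
$$\begin{aligned}V_{n+1}-V_n&=\tfrac32\delta_n+|d_n|^2-\tfrac12Q_{n-1}\\&\le-\tfrac12\big[(1-3\alpha_n)|d_n|^2+3\alpha_n|d_n-d_{n-1}|^2\big]+3\varepsilon_n|y_n||y_{n+1}|.\end{aligned}$$
If $Q_n=0$, then $V_{n+1}-V_n\le\delta_n\le-2|d_n|^2$. In both cases, with $m_n=\min(|d_n|,|d_n-d_{n-1}|)$,

$$V_{n+1}+\tfrac12m_n^2\le V_n+3\varepsilon_n\sqrt{V_nV_{n+1}}. \tag{7}$$

It follows that $\sqrt{V_{n+1}}\le(1+3\varepsilon_n)\sqrt{V_n}$, so $|y_n|\le R$ for some $R$.

If $\varepsilon_n\equiv0$, then $m_n\to0$. Suppose that $|d_n|\ge2\eta>0$ for arbitrarily large $n$, and fix an integer $K\ge2$ with $K\eta>2R$. Take such an $n$, large enough that $m_j\le\eta/K$ for $j\ge n-K$. A backward induction gives $|d_j-d_n|\le(n-j)\eta/K$ for $n-K\le j\le n$. Then $|y_{n+1}-y_{n+1-K}|\ge K\eta>2R$, which is impossible. $\square$

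**Proposition 2.2.**

(i) *Assume that $A$ is radial, that $B$ has a zero, and that $\lambda_n\theta'(s)\ge2s$ for all $s>0$ and all large $n$. Then $(x_n)$ is bounded and $v_n\to0$.*

(ii) *Assume that $M=\gamma I$ with $\gamma\lambda_n\ge2$ for large $n$, and that $B^{-1}$ maps bounded sets to bounded sets. Then $(x_n)$ is bounded.*

*Proof.* (i) Let $0\in B(z)$, so that $\langle p_n,x_{n+2}-z\rangle\le0$. If $v_n\neq0$, then $p_n$ is a positive multiple of $v_n-\alpha_nv_{n-1}$, where
$$\alpha_n=\big(1+\lambda_n\theta'(|w_n|)/|w_n|\big)^{-1}.$$
If $v_n=0$, put $\alpha_n=0$. In both cases

$$\langle v_n-\alpha_nv_{n-1},x_{n+2}-z\rangle\le0. \tag{8}$$

Lemma 2.1 applies to $y_n=x_{n+1}-z$.

(ii) Put $y_n=(\gamma/\lambda_n+\mu_n)v_n$. For $n\ge1$ we have $q_n=y_n-a_ny_{n-1}$, where
$$a_n=(\lambda_{n-1}/\lambda_n)^2\,b_n,\qquad b_n=(1+\gamma\lambda_{n-1})^{-1}.$$
The sequence $(b_n)$ is monotone and $0\le b_n-a_n\le\frac2\gamma(\lambda_{n-1}^{-1}-\lambda_n^{-1})$. Therefore $\sum|a_{n+1}-a_n|<+\infty$.

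Since $\langle\xi_{n+1}-\xi_n,v_{n+1}\rangle\ge0$, inequality (5) gives $\langle q_{n+1}-q_n,y_{n+1}\rangle\le0$. This implies (6) with $\alpha_n=a_n$ and $\varepsilon_n=|a_{n+1}-a_n|$. Thus $(y_n)$, $(q_n)$ and $(p_n)$ are bounded, and so is $x_{n+2}\in B^{-1}(-p_n)$. $\square$

## 3. Properties of the direction of motion

In this section $C=D+r\mathbb B$ is $r$-rounded. Write $v_n=s_ne_n$ with $|e_n|=1$, the vector $e_n$ being arbitrary if $v_n=0$. Define
$$k_n=1-\langle e_n,e_{n-1}\rangle=\tfrac12|e_n-e_{n-1}|^2,\qquad\phi_n=\langle M(w_n),e_n\rangle\ge0,$$

$$G_n=\phi_n+\mu_n\big(s_n-(1-2k_n)s_{n-1}\big). \tag{9}$$

Up to a term in $k_n$, the number $G_n$ is the excess of the force $p_n$ over the friction threshold in the direction of motion.

### 3.1. Stops are permanent

**Lemma 3.1.** *If $n\ge1$, $v_n=0$ and $|q_{n-1}|\le r$, then $v_{n+1}=0$.*

*Proof.* Suppose that $v_{n+1}\ne0$ and put $e=e_{n+1}$. By (4), $\langle p_{n+1},e\rangle>\sigma_C(e)$. Both $-p_n$ and $-p_{n-1}$ belong to $B(x_{n+2})$, so monotonicity gives
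$$\langle p_n,e\rangle>\sigma_C(e),\qquad\langle p_{n-1},e\rangle>\sigma_C(e).$$
As $p_n=\xi_n-\mu_nv_{n-1}$ with $\xi_n\in C$, the first inequality forces $\langle v_{n-1},e\rangle<0$. Then (3) yields
$$\langle p_{n-1},e\rangle\le\sigma_D(e)+r\langle e_{n-1},e\rangle+|q_{n-1}|<\sigma_C(e),$$
which contradicts the second. $\square$

Consequently, when $q_n\to0$, either $(x_n)$ finitely converges or $v_n\ne0$ for all large $n$.

### 3.2. Decay of the excess force

**Lemma 3.2.** *Let $n\ge0$. Assume that $v_n,v_{n+1}\neq0$ and that $\mu_ns_{n-1}$ and $\mu_{n+1}s_n$ are at most $r/24$. Then*

$$G_{n+1}+\tfrac78\,r\,k_{n+1}\le G_n+\langle M(w_n),e_{n+1}-e_n\rangle. \tag{10}$$

*The last term is nonpositive if $M(w_n)$ is a nonnegative multiple of $w_n$.*

*Proof.* Dividing (5) by $s_{n+1}$, we obtain
$$\langle\xi_{n+1}-\xi_n,e_{n+1}\rangle+\langle q_{n+1},e_{n+1}\rangle\le\langle q_n,e_n\rangle+\langle q_n,e_{n+1}-e_n\rangle.$$
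By (3), the first term is at least $rk_{n+1}$. By (9), $\langle q_j,e_j\rangle=G_j-\mu_js_{j-1}k_j$. Moreover $\langle e_n,e_{n+1}-e_n\rangle=-k_{n+1}$, and
$$-\langle e_{n-1},e_{n+1}-e_n\rangle=k_{n+1}+\langle e_n-e_{n-1},e_{n+1}-e_n\rangle\le k_n+2k_{n+1}.$$
Hence $\langle v_n-v_{n-1},e_{n+1}-e_n\rangle\le s_{n-1}(k_n+2k_{n+1})$. Combining these relations gives
$$G_{n+1}+(r-\mu_{n+1}s_n-2\mu_ns_{n-1})\,k_{n+1}\le G_n+\langle M(w_n),e_{n+1}-e_n\rangle,$$
and (10) follows. The last assertion holds because $\langle e_n,e_{n+1}-e_n\rangle\le0$. $\square$

### 3.3. Length and total curvature

**Lemma 3.3.** *Assume that $|x_n-z|\le R$ for all $n$. For $m\le N$,*

$$\sum_{n=m}^Ns_n\le2R+R\sum_{n=m}^{N-1}\sqrt{2k_{n+1}}. \tag{11}$$

*In particular, for any positive numbers $\tau_n$,*

$$\sum_{n=m}^Ns_n\le2R+\frac18\sum_{n=m}^{N-1}\tau_n+4R^2\sum_{n=m}^{N-1}\frac{k_{n+1}}{\tau_n}. \tag{12}$$

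*Proof.* Summation by parts in $\sum\langle x_{n+2}-x_{n+1},e_n\rangle$ gives
$$\sum_{n=m}^Ns_n=\langle x_{N+2}-z,e_N\rangle-\langle x_{m+1}-z,e_m\rangle-\sum_{n=m}^{N-1}\langle x_{n+2}-z,e_{n+1}-e_n\rangle.$$
This proves (11). Inequality (12) follows from $R\sqrt{2k}\le\tau/8+4R^2k/\tau$. $\square$

## 4. Strong convergence results with increasing steps

### 4.1. Bounded sequences have finite length

We assume here that, for some $L>0$,

$$|M(w)|^2\le L\langle M(w),w\rangle\quad\text{for all $w$ near $0$}. \tag{13}$$

This holds for $M=0$, for gradients of convex functions with Lipschitz gradient, and for strongly monotone Lipschitz maps. In the last case neither $A$ nor $B$ need have a potential.

**Theorem 4.1.** *Assume that $C$ is $r$-rounded, that (13) holds, and that*

$$\sum_{n\ge1}\frac1{n\lambda_n}<+\infty. \tag{14}$$

*Then every bounded sequence generated by $(\mathcal A)$ has finite length. Its strong limit satisfies $0\in A(0)+B(x_\infty)$.*

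*Proof.* Let $|x_n|\le R$. Condition (14) implies $\lambda_n\to+\infty$, so $w_n$, $q_n$ and $\mu_ns_{n-1}$ tend to $0$. By Lemma 3.1 we may assume that $v_n\ne0$ for large $n$. All inequalities below are for large $n$. The proof has three steps.

(i) *A nonnegative quantity.* Put $c=2L/r$. By (13),
$$\langle M(w_n),e_{n+1}-e_n\rangle\le\tfrac r4k_{n+1}+\tfrac2r|M(w_n)|^2\le\tfrac r4k_{n+1}+c\,|w_n|\phi_n.$$
Since $\phi_n\le G_n+\mu_n(s_{n-1}-s_n)$ and $2s_n(s_{n-1}-s_n)\le s_{n-1}^2-s_n^2$, we have
$$|w_n|\phi_n\le|w_n|G_n+(s_{n-1}^2-s_n^2)/(2\lambda_n^3).$$
Define $E_n=G_n+c\,s_{n-1}^2/(2\lambda_n^3)$. Lemma 3.2 and $\lambda_{n+1}\ge\lambda_n$ give

$$E_{n+1}+\tfrac r2k_{n+1}\le(1+c\,s_n/\lambda_n)\,E_n. \tag{15}$$

If $E_n=-\delta<0$ for one such $n$, then $E_j\le-\delta$ for all $j\ge n$. This would give $s_j-s_{j-1}\le\lambda_j^2G_j\le-\delta\lambda_0^2$ for all $j\ge n$, which is impossible. Hence $E_n\ge0$.

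Finally, $\phi_n\le Ls_n/\lambda_n$, $k_n\le2$ and $s_{n-1}\le2R$. So there is a constant $K>0$ with
$$E_n\le K(s_n+s_{n-1})/\lambda_n.$$

(ii) *A weighted bound on the curvature.* Set
$$\Lambda_n=\min(\lambda_n,n),\qquad\tau_n=s_n+s_{n-1}+n^{-2},\qquad Y_n=E_n+Kn^{-3}.$$
The sequence $(\Lambda_n)$ is nondecreasing and satisfies (14). We have $Y_n\le K\tau_n/\Lambda_n$, and (15) remains true with $Y_n,\Lambda_n$ in place of $E_n,\lambda_n$.

Put $u_n=\log(n^3Y_n/K)\ge0$. Using $1-t\le-\log t$, we find
$$\frac{r\,k_{n+1}}{2Y_n}\le\log\frac{Y_n}{Y_{n+1}}+\frac{c\,s_n}{\Lambda_n}\le u_n-u_{n+1}+\frac3n+\frac{c\,s_n}{\Lambda_n}.$$
Multiply by $2K/(r\Lambda_n)$ and note that $u_{n+1}/\Lambda_n\ge u_{n+1}/\Lambda_{n+1}$. For $m$ large and $S_N=\sum_{n=m}^Ns_n$, summation gives
$$\sum_{n=m}^{N-1}\frac{k_{n+1}}{\tau_n}\le\frac{2K}r\Big(\frac{u_m}{\Lambda_m}+\sum_{n\ge m}\frac3{n\Lambda_n}+\frac{c\,S_N}{\Lambda_m^2}\Big).$$

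(iii) *Conclusion.* Fix $m$ so large that $8KR^2c/(r\Lambda_m^2)\le1/4$. We have $\sum_{n=m}^{N-1}\tau_n\le2S_N+2R+2$. Therefore (12) yields $S_N\le\frac12S_N+K'$, with $K'$ independent of $N$. The length is finite, and Proposition 2.1 applies. $\square$

### 4.2. A slow spiral

Let $J$ be the rotation of angle $\pi/2$ in $\mathbb R^2$. The operator $-\omega J$ is skew, hence maximal monotone.

**Proposition 4.1.** *Let $H=\mathbb R^2$, let $C$ be $r$-rounded with diameter $d$, and let $M=\gamma I$ with $\gamma>0$. Take $B=-\omega J$, where $\omega=r\gamma^2/(2(d+r))$. There is a nonempty open set of initial data for which $(x_n)$ is bounded and $\inf_{n\ge1}n\lambda_ns_n>0$. If (14) fails, these sequences do not converge.*

*Proof.* Put $\gamma_n=\gamma/\lambda_n$ and $\beta=1/(\gamma\lambda_0)$, so that $\mu_n\le\beta\gamma_n$. Put also $\kappa=\omega^2/(2r)$ and
$$F_n=\gamma_ns_n+\mu_n(s_n-s_{n-1})\le G_n.$$
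Fix $\varepsilon>0$ with $(3+6\beta)\varepsilon\le r/24$, and consider the property
$$(\mathcal H_n)\qquad v_n\ne0,\qquad F_n\ge\gamma_ns_n/2,\qquad G_n\le\varepsilon.$$

(i) *Initial data.* Choose a unit vector $e$, a point $\xi\in\partial\sigma_C(e)$, and $s=\varepsilon/(2\gamma_0)$. Define $x_2$ by $\omega Jx_2=\xi+\gamma_0se$, and put $x_1=x_2-se$, $x_0=x_1-se$. These points satisfy $(\mathcal A)$, and $F_0=G_0=\gamma_0s$. Since $x_2$ depends continuously on $(x_0,x_1)$, property $(\mathcal H_0)$ holds for all nearby data.

(ii) *$(\mathcal H_n)$ implies $(\mathcal H_{n+1})$.* From $(\mathcal H_n)$ we get
$$\gamma_ns_n\le2\varepsilon,\qquad\mu_{n+1}s_n\le\mu_ns_n\le2\beta\varepsilon,\qquad\mu_ns_{n-1}\le(1+2\beta)\varepsilon.$$
Thus $|q_n|+\mu_{n+1}s_n\le r/24$, and the smallness conditions of Lemma 3.2 hold. Since $p_{n+1}=p_n+\omega Jv_{n+1}$,

$$\bar p:=p_n+\mu_{n+1}v_n=\xi_{n+1}+(\gamma_{n+1}+\mu_{n+1})v_{n+1}-\omega Jv_{n+1}. \tag{16}$$

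By (4),
$$\langle\bar p,e_n\rangle\ge\sigma_C(e_n)+F_n+\mu_{n+1}s_n>\sigma_C(e_n).$$
Hence $\bar p\notin C$ and $v_{n+1}\ne0$. Lemma 3.2 then gives $G_{n+1}\le G_n\le\varepsilon$.

As $Jv_{n+1}\perp v_{n+1}$, equality (16) shows that $\omega s_{n+1}\le|\bar p-\xi_{n+1}|\le d+r$. By the choice of $\omega$, this means $\kappa s_{n+1}\le\gamma^2/4$.

With $P=r+(\gamma_{n+1}+\mu_{n+1})s_{n+1}$, relations (3) and (16) also give
$$\langle\bar p,e_n\rangle\le\sigma_D(e_n)+\big(P^2+\omega^2s_{n+1}^2\big)^{1/2}\le\sigma_D(e_n)+P+\kappa s_{n+1}^2.$$
Comparing the two bounds on $\langle\bar p,e_n\rangle$, we obtain

$$F_n\le F_{n+1}+\kappa s_{n+1}^2. \tag{17}$$

Suppose that $F_{n+1}<\gamma_{n+1}s_{n+1}/2$, that is, $\mu_{n+1}(s_n-s_{n+1})>\gamma_{n+1}s_{n+1}/2$. Since $F_n\ge\gamma_{n+1}s_n/2$, inequality (17) gives
$$\kappa s_{n+1}^2>\frac{\gamma_{n+1}}2(s_n-s_{n+1})>\frac{\gamma_{n+1}^2}{4\mu_{n+1}}s_{n+1}=\frac{\gamma^2}4s_{n+1}.$$
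This contradicts $\kappa s_{n+1}\le\gamma^2/4$, so $(\mathcal H_{n+1})$ holds.

(iii) *Lower bound on the speed.* The sequence $p_n=\omega Jx_{n+2}$ is bounded because $|q_n|\le r$. By (17) and $(\mathcal H_{n+1})$,
$$F_n\le F_{n+1}+a_nF_{n+1}^2,\qquad a_n=4\kappa\lambda_{n+1}^2/\gamma^2.$$
Considering separately the cases $F_{n+1}\le F_n$ and $F_{n+1}>F_n$, we deduce $1/F_{n+1}\le1/F_n+a_n$. Hence $1/F_n=O(n\lambda_n^2)$. Since $F_n\le(1+\beta)\gamma s_n/\lambda_n$, we obtain $\inf n\lambda_ns_n>0$.

(iv) *Divergence.* Suppose that $(x_n)$ converges. Then $q_n\to0$ and $(\xi_n)$ converges. By (3), $\xi_n-re_n$ is the projection of $\xi_n$ onto $D$. So $(e_n)$ converges to a unit vector $e$. For large $n$ we have $s_n\le2\langle v_n,e\rangle$, and therefore $\sum s_n<+\infty$. By (iii), this implies (14). $\square$

### 4.3. Main result

**Theorem 4.2.** *Let $\dim H\ge2$ and $A=\partial\sigma_C+\gamma I$ with $\gamma>0$. Consider either of the following situations.*

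- *$C=r\mathbb B$, and $\mathcal B$ is the class of maximal monotone operators having a zero.*
- *$C$ is $r$-rounded, and $\mathcal B$ is the class of maximal monotone operators whose inverse maps bounded sets to bounded sets.*

*For a nondecreasing sequence of positive steps, the following are equivalent.*

(a) *$\sum_{n\ge1}1/(n\lambda_n)<+\infty$.*

(b) *For every $B\in\mathcal B$ and all $x_0,x_1\in H$, the sequence $(x_n)$ has finite length and converges strongly to a solution of $0\in A(0)+B(x_\infty)$.*

(c) *For every $B\in\mathcal B$ and all $x_0,x_1\in H$, the sequence $(x_n)$ converges weakly.*

*Proof.* Under (a) we have $\lambda_n\to+\infty$. Proposition 2.2 shows that $(x_n)$ is bounded, and Theorem 4.1 gives (b). Clearly (b) implies (c).

Assume that (a) fails. Choose a plane $H_0\subset H$, identified with $\mathbb R^2$. The orthogonal projection $C_0$ of $C$ onto $H_0$ is $r$-rounded in $H_0$. Let $\omega$ be associated with $C_0$ as in Proposition 4.1. Define $B(x)=-\omega Jx+H_0^\perp$ for $x\in H_0$, and $B(x)=\emptyset$ otherwise. This operator belongs to both classes. For data in $H_0$, projecting $(\mathcal A)$ onto $H_0$ gives the planar algorithm with friction set $C_0$. By Proposition 4.1, (c) fails. $\square$

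**Remark 4.1.** Take a constant step with $\gamma\lambda>2$. Without dry friction, the iterates converge weakly for every $B$ having a zero [5]. By Theorem 4.2, adding an arbitrarily small Coulomb friction destroys this property.

The following example shows that roundedness cannot be omitted.

**Example 4.1.** Let $H=\mathbb R^2$, $C=[-1,1]^2$, $M=\gamma I$ with $\gamma\ge0$, and $B=-J$. We claim that for every nondecreasing sequence of steps, some sequence generated by $(\mathcal A)$ does not converge. By Proposition 2.2 (ii), this sequence is bounded if $\gamma\lambda_n\ge2$ for large $n$.

Let $\nu$ denote one of the four vectors $\pm(1,0)$, $\pm(0,1)$, and put $\gamma_n=\gamma/\lambda_n$. By (4),

$$(\gamma_n+\mu_n)\langle v_n,\nu\rangle_+=\big(\langle p_n+\mu_nv_{n-1},\nu\rangle-1\big)_+. \tag{18}$$

Moreover $\langle p_{n+1}-p_n,\nu\rangle=-\langle v_{n+1},J\nu\rangle$. Say that the index $n$ has *type* $\nu$ if
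$$\langle p_n,\nu\rangle>1,\qquad\langle v_n,\nu\rangle>0,\qquad\langle v_n,J\nu\rangle\le0.$$
The index $0$ has type $\nu$ for the data $x_0=x_1=x_2-\nu$, where $Jx_2=(1+\gamma_0+\mu_0)\nu$. Suppose that the corresponding sequence converges.

Let $n$ have type $\nu$. As long as $\langle v_j,J\nu\rangle\le0$, the number $\langle p_j,\nu\rangle$ does not decrease, and (18) keeps $\langle v_j,\nu\rangle$ above a positive constant. This cannot last forever. So there is a first $m>n$ with $\langle v_m,J\nu\rangle>0$, and (18) gives $\langle p_m,J\nu\rangle>1$. There are two cases.

- If $\langle v_m,\nu\rangle\ge0$, then $m$ has type $J\nu$.
- If $\langle v_m,\nu\rangle<0$, then (18) and $\langle v_{m-1},\nu\rangle>0$ give $\langle p_m,-\nu\rangle>1$. Thus $m$ has type $-\nu$.

Among any three successive types, two are therefore opposite. Hence $|p_i-p_j|>2$ for arbitrarily large $i,j$. This contradicts the convergence of $p_n=Jx_{n+2}$.

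## 5. Constant steps and finite convergence

### 5.1. Radial friction laws

Theorem 4.2 excludes constant steps when $\psi(s)=\gamma s$. They become admissible when $\psi$ is slightly smaller near $0$.

**Theorem 5.1.** *Let $A=\partial[\theta(|\cdot|)]$ be radial, and assume that $\psi=\theta'-r$ satisfies*

$$\int_0^1\frac{\psi(s)}{s^2}\,ds<+\infty. \tag{19}$$

(i) *Assume that $\lambda_n\theta'(s)\ge2s$ for all $s>0$ and all large $n$. If $B$ has a zero, then for all initial data $(x_n)$ has finite length, and $d(0,B(x_\infty))\le r$.*

(ii) *If in addition $\psi(s)=O(s^2)$ as $s\to0$, then $(x_n)$ finitely converges.*

(iii) *Conversely, let $\dim H\ge2$ and $\lambda_n\equiv\lambda$, and assume that $\lambda\theta'(s)<2s$ for some $s>0$. Then for some bounded skew linear operator $B$ and some initial data, $(x_n)$ does not converge, even weakly.*

*Proof.* (i) By Proposition 2.2 (i), $|x_n|\le R$ for some $R$, and $v_n\to0$. By Lemma 3.1 we may assume that $v_n\ne0$ for large $n$. Lemma 3.2 gives $G_{n+1}+\frac r2k_{n+1}\le G_n$ for large $n$. As in step (i) of Theorem 4.1, it follows that $G_n\ge0$. Hence $\sum k_n<+\infty$.

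Choose $m_0$ beyond which these inequalities hold and such that $\sum_{n>m_0}k_n\le1/4$. Put
$$\rho_n=\prod_{m_0<j\le n}(1-2k_j)\in[\tfrac12,1],\qquad t_n=s_n/\rho_n.$$
For $n>m_0$, definition (9) reads

$$G_n=\psi(s_n/\lambda_n)+\mu_n\rho_n(t_n-t_{n-1}). \tag{20}$$

Since $t_n\to0$, there is $m>m_0$ with $t_m\le t_{m-1}$. For $n\ge m$, let $\tau_n=\min_{m\le j\le n}t_j$, so that $\tau_n\le2s_n$. The first index $j$ attaining this minimum satisfies $t_j\le t_{j-1}$. By (20),
$$G_n\le G_j\le\psi(\tau_n/\lambda_0).$$
Summing from the first index at which $\tau_n\le\tau$, we get, for every $\tau>0$,
$$\sum_{n:\ \tau_n\le\tau}(G_n-G_{n+1})\le\psi(\tau/\lambda_0).$$
Now write $1/\tau_n=1/\tau_m+\int_{\tau_n}^{\tau_m}\tau^{-2}d\tau$. By (19),
$$\frac r2\sum_{n\ge m}\frac{k_{n+1}}{\tau_n}\le\sum_{n\ge m}\frac{G_n-G_{n+1}}{\tau_n}\le\frac{G_m}{\tau_m}+\int_0^{\tau_m}\frac{\psi(\tau/\lambda_0)}{\tau^2}\,d\tau<+\infty.$$
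Inequality (12), together with $\tau_n\le2s_n$, shows that the length is finite. Proposition 2.1 locates the limit.

(ii) Suppose again that $v_n\neq0$ for large $n$. For some $L$ and all large $n$, we have $\lambda_n^2\psi(s_n/\lambda_n)\le Ls_n^2$. Then $G_n\ge0$ and (20) give
$$t_{n-1}\le(1+Ls_n)\,t_n.$$
Since $\sum s_n<+\infty$, the sequence $(t_n)$ stays away from $0$. This contradicts $v_n\to0$.

(iii) Identify a plane of $H$ with $\mathbb C$. Choose $\varphi\in\,]0,\pi/2[$ with $2\cos\varphi=\lambda\theta'(s)/s$. Put $u=1-e^{-i\varphi}$ and $x_n=(\lambda s/|u|)\,e^{in\varphi}$. Then
$$v_n=ux_{n+2},\qquad|w_n|=s,\qquad v_n-v_{n-1}=u^2x_{n+2}.$$
The sum of the first two terms of $(\mathcal A)$ equals
$$\lambda^{-2}u(u+2\cos\varphi)\,x_{n+2}=2i\lambda^{-2}(\sin\varphi)\,x_{n+2}.$$
So $(x_n)$ is generated by $B=-2i\lambda^{-2}\sin\varphi$, extended by $0$ on the orthogonal complement of the plane. This sequence does not converge. $\square$

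**Example 5.1.** Let $\dim H\ge2$ and $\theta'(s)=r+\gamma s^2$, which is Coulomb friction plus quadratic drag. With a constant step $\lambda$, the algorithm finitely converges for every $B$ having a zero and all initial data if and only if $r\gamma\lambda^2\ge1$. In particular, under this condition it stops at a point of residual at most $r$ for every closed convex-concave saddle problem having a solution.

### 5.2. Number of iterations

The report [9] asks how many iterations are needed to reach the limit. We give a bound for purely dry friction and large steps.

**Proposition 5.1.** *Let $A=\partial\sigma_C$ with $C$ $r$-rounded. Assume that $x_0=x_1\ne x_2$, that $|x_n-z|\le R$ for all $n$, and that $r\lambda_0^2\ge48R$. Then at most $16R/|x_2-x_1|$ of the increments $v_n$ are nonzero.*

*If $C=r\mathbb B$, $0\in B(z)$ and $R=|x_0-z|$, the bound $|x_n-z|\le R$ follows from the other assumptions.*

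*Proof.* We have $\mu_ns_j\le r/24$ for all $n,j$. By Lemma 3.1, the nonzero increments form an initial segment. Suppose that $v_0,\dots,v_N\neq0$, and take $e_{-1}=e_0$, so that $G_0=\mu_0s_0$.

Lemma 3.2 gives $G_{n+1}+\frac78rk_{n+1}\le G_n$ for $n<N$. Since $G_N\ge-\mu_Ns_{N-1}$, it follows that $\sum_{n=1}^Nk_n\le2/21$. Thus
$$\rho_n=\prod_{j=1}^n(1-2k_j)\in[\tfrac45,1],$$
and $t_n=s_n/\rho_n$ satisfies $t_n-t_{n-1}=G_n/(\mu_n\rho_n)$.

Let $l$ be the last index in $[0,N]$ with $G_l\ge0$. Then $(t_n)$ is nondecreasing on $[0,l]$. It is decreasing and concave on $[l,N]$, because $G_n$ is negative and nonincreasing for $n>l$ while $1/(\mu_n\rho_n)$ is nondecreasing.

Let $[a,b]$ be either of these two intervals. The mean of $s_n$ over $[a,b]$ is at least $\frac25t_a$. If $a<b$, we also have $G_a\le\mu_0t_a$ and $G_b\ge-\mu_0t_a$. Hence
$$\sum_{a<n\le b}k_n\le\frac{16\mu_0t_a}{7r}\le\frac{t_a}{21R}.$$
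Put $X=(b-a+1)t_a/R$. Inequality (11) and the Cauchy-Schwarz inequality give $\frac25X\le2+\sqrt{2X/21}$, so $X<8$. As $t_a\ge s_0$, we conclude that $N+1\le16R/s_0$.

For the last assertion, use the notation of Lemma 2.1 with $y_n=x_{n+1}-z$, so that $V_0=R^2$. Assume that $V_j\le R^2$ for $j\le n$. Then (8) gives $|y_{n+1}|\le|y_n|+s_{n-1}\le3R$. Hence $s_n\le4R\le r\lambda_n^2/2$, which means $\alpha_n\le1/3$. Inequality (7), which uses (6) only at the index $n$, yields $V_{n+1}\le V_n$. $\square$

The order of this bound is optimal. Take $H=\mathbb R$, $C=[-r,r]$, a constant step, and $R=Ks$ with $K\ge3$ an integer. Let $B$ be a maximal monotone graph containing $(s,-r-s/\lambda^2)$, the points $(js,-r)$ for $2\le j\le K$, and $(R,0)$. Starting from $x_0=x_1=0$, the algorithm makes $R/s$ steps of length $s$ before reaching $R$.

## Further remarks and open questions

In the anisotropic case, Theorem 4.2 assumes that $B^{-1}$ is bounded on bounded sets. We do not know whether the existence of a zero is enough. It would also be interesting to find the critical growth of the steps for friction sets that are smooth but not rounded, which lie between Theorem 4.2 and Example 4.1.

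Condition (19) cannot be dropped, by Theorem 4.2, but we do not claim that it is necessary for every radial law. Finally, as in [9], each iteration requires the exact resolvent of a sum of two operators. We have not examined whether the criteria persist when $A$ and $B$ are treated separately or inexactly.

## References

[1] S. Adly, Dry-friction inertial dynamics with implicit Hessian-driven damping: finite-time stabilization, shadowing, and proximal discretization, arXiv:2608.22612 (2026).

[2] S. Adly, H. Attouch, Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping, *SIAM J. Optim.* 30 (2020), 2134-2162.

[3] S. Adly, H. Attouch, First-order inertial algorithms involving dry friction damping, *Math. Program.* 193 (2022), 405-445.

[4] S. Adly, H. Attouch, A. Cabot, Finite time stabilization of nonlinear oscillators subject to dry friction, in *Nonsmooth Mechanics and Analysis*, Springer, 2006, 289-304.

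[5] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001), 3-11.

[6] B. Baji, A. Cabot, An inertial proximal algorithm with dry friction: finite convergence results, *Set-Valued Anal.* 14 (2006), 1-23.

[7] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[8] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.* 29 (1978), 329-345.

[9] A. Cabot, Discretization of a nonlinear oscillator under dry friction via an inertial proximal method, Rapport de recherche 2004-11, LACO, Université de Limoges, 2004.

[10] G. D. Chakerian, An inequality for closed space curves, *Pacific J. Math.* 12 (1962), 53-57.

[11] I. Fáry, Sur certaines inégalités géométriques, *Acta Sci. Math. (Szeged)* 12 (1950), 117-124.

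[12] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* 29 (1991), 403-419.

[13] L. T. Nguyen, A. Eberhard, X. Yu, C. Li, Fast gradient algorithm with dry-like friction and nonmonotone line search for nonconvex optimization problems, arXiv:2608.05653 (2026).

[14] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), 877-898.
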